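# A Simple PCP-Free Proof of the Approximation Hardness of Label Cut

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the *Label Cut* problem, the edges of a graph carry labels, and one seeks a cheapest set of labels whose edges separate a source from a sink. Zhang, Tang, Zhao, Cai and Li proved that, for every constant $c<1/2$, approximating it within $2^{\log^{1-1/(\log\log n)^c} n}$ is **NP**-hard, where $n$ is the input length. Their proof rests on a PCP theorem with almost polynomially small error. We give a short, self-contained reduction from 3SAT that uses no PCP theorem, low-degree test or parallel repetition. It yields the larger factor $n^{\varepsilon/\log\log n}$ for an absolute constant $\varepsilon>0$, even on series-parallel graphs with unit label weights, and it applies equally to Label Path. We also give a one-paragraph proof of their $O(\sqrt m)$ approximation for weighted Label Cut on graphs with $m$ edges.

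## 1 Introduction

The edges of a network often fail in groups. In an attack graph, for instance, disabling one kind of attack removes every transition that uses it [13]. The Label Cut problem asks how cheaply two vertices can be separated when one pays for groups of edges.

Formally, we are given a directed or undirected graph $G=(V,E)$ with $m$ edges, vertices $s$ and $t$, and a label set $L$ with nonnegative weights $w$. Each edge $e$ has one label $l(e)\in L$. A *label cut* is a set $S\subseteq L$ that contains a label from every $s$-$t$ path, and the goal is to minimize $w(S)=\sum_{\ell\in S}w(\ell)$. In the *Label Path* problem, $S$ must instead contain all labels of some $s$-$t$ path. We write OPT for the optimum and $n$ for the input length. Logarithms are binary.

### 1.1 Related Works

Zhang et al. [20] gave an $O(\sqrt m)$-approximation for Label Cut. They also proved that Label Cut and Label Path are **NP**-hard to approximate within
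$$g_c(n)=2^{\log^{1-1/(\log\log n)^c}n}$$
for every constant $c<1/2$. Earlier work on these problems includes [5, 11], and later algorithms appear in [18, 19].

The hardness proof in [20] has three layers: a low-error PCP, the reduction of Dinur and Safra [8] from that PCP to Label Cover, and a gadget reduction to graphs. Label Cover can be bypassed, because [8] also treats the Minimum Monotone Satisfying Assignment problem (MMSA) of Alekhnovich et al. [1], and monotone formulas translate directly into series-parallel graphs. This is the shortest earlier route we know of, and nearly all of its difficulty lies in the PCP.

That PCP is stronger than the basic PCP theorem. Dinur, Harsha and Kindler [7] point out that [8] quotes the theorem of [6] beyond the range in which it was proved. They supply the missing statement, using low-error low-degree tests and a superconstant number of proof compositions. Their PCP leads to factors of the form $n^{1/(\log\log n)^{O(1)}}$; see also [12] on low-error PCPs and MMSA.

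The closest precedent for our technique is due to Marx [15] and was revisited in [10]. He creates a gap for *parameterized* MMSA without PCPs, by taking an AND over hash functions and an OR over the possible images of a solution. The size of that reduction is exponential in the size of the solution. In a similar spirit, direct reductions from 3SAT have recently produced gaps for code and lattice problems (see [9]).

### 1.2 Our Results

Our main result is an elementary proof that Label Cut is **NP**-hard to approximate within $n^{\varepsilon/\log\log n}$ for some constant $\varepsilon>0$ (Theorem 3.1). This factor eventually exceeds $g_c(n)$ for every constant $c<1$, so Theorem 3.3 of [20] follows at full strength. The same holds for Label Path (Theorem 4.1). The only complexity result we assume is the **NP**-hardness of 3SAT. The rest is averaging, interpolation, and the bound on the number of roots of a univariate polynomial.

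The proof builds monotone formulas that tie a long word to a one-symbol digest. A light label set lets only a few positions be read in two ways under one digest. One operation squares the length of the word, and a second keeps the number of hash seeds small. Alternating them $O(\log\log n)$ times keeps all formulas of polynomial size. An error-correcting code then absorbs the few bad positions.

The ingredients have well-known sources. The first operation is Merkle's hash tree [16], opened by guessing a midpoint as in Savitch's theorem [17]. Kilian [14] used such trees to commit to an encoded witness. The second operation uses the AND-OR pattern of [15] and the standard device of separating a short list of polynomials by a random evaluation. The code is the low-degree extension, decoded along lines [2, 3]. The recursion resembles those in [4, 6, 7]. Our contribution is Definition 3.1, in which label weight takes the place of a cryptographic assumption, together with the observation that both operations preserve it.

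Section 2 is independent of the hardness proof and gives a short proof of the $O(\sqrt m)$ upper bound.

## 2 An $O(\sqrt m)$-Approximation Algorithm for Label Cut

We keep the two-stage plan of [20], which draws on [11]: first buy labels that are cheap per edge, then compute an ordinary minimum cut. A standard threshold argument replaces the repeated calls to Budgeted Maximum Coverage. Discard unused labels, and let $m_\ell$ be the number of edges labeled $\ell$.

**Algorithm $\mathcal A$**

1. Sort the labels in nondecreasing order of $w(\ell)/m_\ell$.
2. For each prefix $A$ of this order, including the empty one, delete the edges with labels in $A$. Find a minimum $s$-$t$ cut $C$ of the remaining graph under the capacities $w(l(e))$. Record the label cut $A\cup\{l(e):e\in C\}$.
3. Return the lightest recorded set.

**Theorem 2.1** *Algorithm $\mathcal A$ is a polynomial-time $2\sqrt m$-approximation for weighted Label Cut.*

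*Proof:* Let $L^*$ be an optimal solution, and consider the prefix $A=\{\ell: w(\ell)/m_\ell\le \mathrm{OPT}/\sqrt m\}$. Since $\sum_\ell m_\ell=m$, we have $w(A)\le\sqrt m\,\mathrm{OPT}$. Every $\ell\in L^*\setminus A$ satisfies $m_\ell\,\mathrm{OPT}<\sqrt m\,w(\ell)\le\sqrt m\,\mathrm{OPT}$, so $m_\ell<\sqrt m$. The edges with labels in $L^*\setminus A$ separate $s$ from $t$ in the remaining graph, and their capacity is $\sum_{\ell\in L^*\setminus A}m_\ell w(\ell)\le\sqrt m\,\mathrm{OPT}$. This bounds the capacity of $C$, and hence the weight of its labels. ■

## 3 Approximation Hardness for Label Cut

A *formula* is a tree of AND and OR gates whose leaves are labels or the constant false. An empty OR counts as the leaf false. The *size* of a formula is its number of leaves. A label set $S$ *satisfies* a formula $\Phi$ if $\Phi$ is true when exactly the labels in $S$ are true. Let $\mathrm{OPT}(\Phi)$ be the least weight of such a set, or $\infty$ if there is none. The following standard translation lets us work with formulas throughout.

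**Lemma 3.1** *Let $\Phi$ be a formula without constants, with positive integer weights given in unary. In polynomial time one can build a Label Cut instance with optimum $\mathrm{OPT}(\Phi)$, on a simple series-parallel graph with unit label weights. The graph may be taken directed or undirected.*

*Proof:* Replace each label $\ell$ by the AND of $w(\ell)$ new unit-weight labels, using the same ones at every occurrence of $\ell$. This preserves the optimum. Represent a leaf by a two-edge path whose edges both carry its label. Represent AND by parallel composition and OR by series composition.

A parallel composition is cut exactly when all its parts are cut, and a series composition exactly when some part is cut. By induction, the label cuts are the satisfying sets. The same holds with all edges oriented from $s$ toward $t$. ■

Fix an integer $k\ge1$, to be chosen later, and put
$$N=2^{2^k},\qquad q=N^{12}.$$
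Let $\mathbb F$ be the field with $q$ elements. It can be constructed by exhaustive search in time $q^{O(1)}$. All constants hidden by $O(\cdot)$ are absolute.

For $u\in\mathbb F^M$ and $r\in\mathbb F$, define the *fingerprint* $f_r(u)=\sum_{j=1}^M u_jr^j$. For every $W\subseteq\mathbb F^M$,
$$\Pr_{r\in\mathbb F}\,[f_r\text{ is not injective on }W]\le |W|\,M/\sqrt q. \tag{1}$$
Indeed, two distinct words collide for at most $M$ values of $r$. The probability is therefore at most $|W|^2M/q$, and a probability is at most its own square root.

We also need small formulas for linear equations. Below, think of $X(j,b)$ as the statement "$z_j=b$".

**Lemma 3.2** *Let $c\in\mathbb F^d$ with $1\le d\le q$, and let $a\in\mathbb F$. Let $X(j,b)$, for $1\le j\le d$ and $b\in\mathbb F$, be formulas of size at most $\sigma$. There is an explicit formula $\mathrm{Lin}(c,a;X)$ of size at most $q^{O(1)}\sigma$ such that, for every label set $S$ and every $z\in\mathbb F^d$:*

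*(i) if $S$ satisfies every $X(j,z_j)$ and $\sum_j c_jz_j=a$, then $S$ satisfies $\mathrm{Lin}(c,a;X)$;*

*(ii) if $S$ satisfies $\mathrm{Lin}(c,a;X)$ but no $X(j,b)$ with $b\ne z_j$, then $\sum_j c_jz_j=a$.*

*Proof:* In a basis of $\mathbb F$ over $\mathbb F_2$, the equation becomes $\log q$ parity conditions, one per coordinate. We use the classical quadratic-size formula for parity. Fix a coordinate. For an interval $J$ and a bit $e$, we define a formula $Q(J,e)$ saying that this coordinate of $\sum_{j\in J}c_jz_j$ is $e$. Let $Q(\{j\},e)$ be the OR of those $X(j,b)$ for which this coordinate of $c_jb$ is $e$. If $J$ has halves $J_1,J_2$, let
$$Q(J,e)=\big(Q(J_1,0)\wedge Q(J_2,e)\big)\vee\big(Q(J_1,1)\wedge Q(J_2,1-e)\big).$$
Then $Q(\{1,\dots,d\},e)$ has size at most $4^{\lceil\log d\rceil}q\sigma\le4q^3\sigma$. Let $\mathrm{Lin}$ be the AND of these formulas over all coordinates, with $e$ the corresponding coordinate of $a$.

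When exactly the inputs $X(j,z_j)$ are true, $\mathrm{Lin}$ is true if and only if $\sum_jc_jz_j=a$. Both claims follow by monotonicity. ■

We now come to the central notion. The formula $O(r,a,i,b)$ below should be read as "the word whose digest under seed $r$ is $a$ has the symbol $b$ at position $i$".

**Definition 3.1** A *commitment* consists of a weighted label set, a finite set $I$ of *positions*, a finite set $R$ of *seeds*, and formulas $O(r,a,i,b)$ for $r\in R$, $i\in I$ and $a,b\in\mathbb F$. A pair $(r,i)$ is *ambiguous* for a label set $S$ if $S$ satisfies both $O(r,a,i,b)$ and $O(r,a,i,b')$ for some $a$ and some $b\ne b'$. A commitment of *length* $|I|$ and *cost* $\gamma$ must have two properties.

- *(Completeness)* Every word $u\in\mathbb F^I$ has *digests* $h_r(u)\in\mathbb F$, for $r\in R$, and a label set $S_u$ of weight at most $\gamma$ that satisfies $O(r,h_r(u),i,u_i)$ for all $r$ and $i$.
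- *(Binding)* For every label set $S$, the fraction of pairs $(r,i)\in R\times I$ that are ambiguous for $S$ is at most $w(S)$.

The first operation cuts a word into blocks, digests each block, and then digests the word of digests.

**Lemma 3.3 (Product)** *Let $A$ and $B$ be commitments with position sets $I,J$, seed sets $R,R'$ and costs $\gamma,\gamma'$. There is a commitment $A\times B$ with position set $I\times J$, seed set $R\times R'$ and cost $\gamma+\gamma'$.*

*Proof:* For each $j\in J$ take a copy $A_j$ of $A$, with weights divided by $|J|$. For each $r\in R$ take a copy $B_r$ of $B$, with weights divided by $|R|$. All copies have disjoint labels. Define
$$O\big((r,r'),a,(i,j),b\big)=\bigvee_{\beta\in\mathbb F}\Big(O_{B_r}(r',a,j,\beta)\wedge O_{A_j}(r,\beta,i,b)\Big).$$

For completeness, view a word as blocks $u^j\in\mathbb F^I$, and let $z^r=(h^A_r(u^j))_{j\in J}$. Take the set $S_{u^j}$ in each $A_j$ and the set $S_{z^r}$ in each $B_r$. The total weight is at most $\gamma+\gamma'$. With the digest $h^B_{r'}(z^r)$, the required formulas are satisfied through $\beta=z^r_j$.

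For binding, let $S_j$ and $S'_r$ be the parts of a label set $S$ in $A_j$ and $B_r$. Suppose that $((r,r'),(i,j))$ is ambiguous, and that the two conflicting formulas are satisfied through $\beta$ and $\beta'$. If $\beta=\beta'$, then $(r,i)$ is ambiguous for $S_j$ in $A$. Otherwise $(r',j)$ is ambiguous for $S'_r$ in $B$. In terms of the original weights $w_A$ and $w_B$, the fraction of ambiguous pairs is therefore at most
$$\mathbb E_j\,w_A(S_j)+\mathbb E_r\,w_B(S'_r)=w(S).\qquad■$$

Repeated products alone would create too many seeds. The second operation resets their number to $q$ by making the fingerprint the new digest.

**Lemma 3.4 (Reseeding)** *From a commitment $A$ of length $M\le q$ and cost $\gamma$, one obtains a commitment of length $M$ with seed set $\mathbb F$ and cost $M(\gamma+1/\sqrt q)$.*

*Proof:* Let $A$ have positions $1,\dots,M$ and seed set $R$. Multiply its weights by $M$. For each $\rho\in R$ and $\alpha\in\mathbb F$, add a new label $[\rho,\alpha]$ of weight $M/(|R|\sqrt q)$. Define
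$$O(r,a,i,b)=\bigwedge_{\rho\in R}\ \bigvee_{\alpha\in\mathbb F}\Big([\rho,\alpha]\wedge O_A(\rho,\alpha,i,b)\wedge\mathrm{Lin}\big((r,r^2,\dots,r^M),a;\,O_A(\rho,\alpha,\cdot,\cdot)\big)\Big).$$

For completeness, add to $S_u$ the labels $[\rho,h_\rho(u)]$ for all $\rho\in R$. The resulting set weighs at most $M\gamma+M/\sqrt q$. By Lemma 3.2(i), it satisfies $O(r,f_r(u),i,u_i)$ through the choices $\alpha=h_\rho(u)$.

For binding, let $S$ be a label set. We may assume $w(S)<1$. Let $x_\rho$ be the number of positions $i$ such that $(\rho,i)$ is ambiguous in $A$ for the old labels of $S$, and let $Y_\rho=\{\alpha:[\rho,\alpha]\in S\}$. Since $A$ is binding and its weights were multiplied by $M$, the old labels of $S$ weigh at least $\mathbb E_\rho\,x_\rho$. The new labels of $S$ weigh exactly $\mathbb E_\rho\,|Y_\rho|M/\sqrt q$. Hence some seed $\rho$ has
$$x_\rho+|Y_\rho|\,M/\sqrt q\le w(S)<1.$$
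Fix this $\rho$. The integer $x_\rho$ must be zero. So for each $\alpha\in Y_\rho$ we can choose a word $u^\alpha\in\mathbb F^M$ such that $S$ satisfies no $O_A(\rho,\alpha,j,b)$ with $b\ne u^\alpha_j$. Put $W=\{u^\alpha:\alpha\in Y_\rho\}$, and note that $W$ does not depend on $r$.

Suppose that $S$ satisfies $O(r,a,i,b)$. By the conjunct for $\rho$ and Lemma 3.2(ii), some $u\in W$ has $u_i=b$ and $f_r(u)=a$. Thus $(r,i)$ can be ambiguous only if $f_r$ is not injective on $W$. By (1), the fraction of such $r$ is at most $|Y_\rho|M/\sqrt q\le w(S)$. ■

Alternating the two operations gives a long commitment of small cost.

**Lemma 3.5** *A commitment of length $q^k$ and cost $12k/N^2$ can be written down in time $q^{O(k)}$. Its weights are powers of two between $q^{-O(k)}$ and $q^{O(k)}$.*

*Proof:* We start from a commitment $C_0$ of length 2 with seed set $\mathbb F$. Its labels are the words $u\in\mathbb F^2$, each of weight $2/\sqrt q$. The formula $O(r,a,i,b)$ is the OR of the labels $u$ with $f_r(u)=a$ and $u_i=b$. Completeness holds with $S_u=\{u\}$ and cost $2/\sqrt q$. Binding follows from (1) with $W=S$.

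For $0\le j<k$, obtain $C_{j+1}$ by reseeding $C_j\times C_j$. By induction, $C_j$ has length $M=2^{2^j}$ and cost at most $M^4/\sqrt q$, because $M^2(2M^4+1)\le M^8$ for $M\ge2$. So $C_k$ has length $N$ and cost at most $N^4/\sqrt q=1/N^2$. The product $(\cdots(C_k\times C_k)\times\cdots)\times C_k$ of $12k$ copies has length $N^{12k}=q^k$, has $q^{12k}$ seeds, and has cost $12k/N^2$.

It remains to bound the construction. For a commitment $A$, let $\sigma(A)$ be the maximum of its number of labels, its formula sizes, its weights and their reciprocals. Then $\sigma(C_0)\le q^2$, and in the notation of Lemma 3.3,
$$\sigma(A\times B)\le(q+|J|)\,\sigma(A)+(q+|R|)\,\sigma(B).$$
Reseeding is applied only when there are $q^2$ seeds, so it multiplies $\sigma$ by at most $q^{O(1)}$. Hence $\sigma(C_{j+1})\le q^{O(1)}\sigma(C_j)$, and $\sigma(C_k)\le q^{O(k)}$. Each of the final products replaces $\sigma$ by at most $2q\sigma+q^{O(k)}$, so the final value is also $q^{O(k)}$.

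Every stage has $q^{O(k)}$ formulas, each obtained by direct substitution, which gives the time bound. The weights are powers of two because $\sqrt q$, all lengths and all numbers of seeds are. ■

We now commit to a polynomial that encodes a truth assignment. Each variable can then be read along any line through its point, and some line avoids all ambiguous positions.

**Lemma 3.6** *Given a 3CNF formula $\varphi$ with at most $N^k$ literal occurrences, one can build in time $q^{O(k)}$ a formula $\Phi$ over the labels of Lemma 3.5 such that*
$$\begin{aligned}\varphi\text{ is satisfiable}&\implies\mathrm{OPT}(\Phi)\le 12k/N^2,\\ \varphi\text{ is unsatisfiable}&\implies\mathrm{OPT}(\Phi)\ge 1/(kN).\end{aligned}$$

*Proof:* Take the commitment of Lemma 3.5, with seed set $R$, and identify its positions with $\mathbb F^k$. Fix $H\subseteq\mathbb F$ with $|H|=N$, and identify the variables of $\varphi$ with distinct points $p\in H^k$. Let $d=kN<q$, and fix distinct nonzero $\lambda_1,\dots,\lambda_d\in\mathbb F$. Lagrange interpolation gives $c\in\mathbb F^d$ such that
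$$g(0)=\sum_{j=1}^dc_j\,g(\lambda_j)\quad\text{for every univariate polynomial } g \text{ of degree less than } d. \tag{2}$$
For $r\in R$, $a\in\mathbb F$, a variable $p$ and $e\in\{0,1\}$, define
$$T_{r,a}(p,e)=\bigwedge_{v\in\mathbb F^k}\mathrm{Lin}(c,e;X_v),\qquad\text{where } X_v(j,b)=O(r,a,p+\lambda_jv,b).$$
Obtain $\varphi_{r,a}$ from $\varphi$ by replacing each literal $p$ with $T_{r,a}(p,1)$ and each literal $\neg p$ with $T_{r,a}(p,0)$. The output is
$$\Phi=\bigwedge_{r\in R}\ \bigvee_{a\in\mathbb F}\varphi_{r,a}.$$
By Lemmas 3.2 and 3.5, it can be built in time $q^{O(k)}$.

Suppose that $\varphi$ has a satisfying assignment. Interpolation on $H^k$ extends it to a polynomial $P:\mathbb F^k\to\mathbb F$ of degree less than $N$ in each variable, and hence of total degree less than $d$. Applying (2) to $g(\lambda)=P(p+\lambda v)$ gives $P(p)=\sum_jc_jP(p+\lambda_jv)$ for all $p$ and $v$. Regard the table of $P$ as a word. For every $r$, with $a=h_r(P)$, Lemma 3.2(i) shows that $S_P$ satisfies $T_{r,a}(p,P(p))$ for all variables $p$. So $S_P$ satisfies $\Phi$, and it weighs at most $12k/N^2$.

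Conversely, suppose that $S$ satisfies $\Phi$ and $w(S)<1/d$. By binding, there is a seed $r$ under which less than a $1/d$ fraction of the positions are ambiguous. Choose $a$ such that $S$ satisfies $\varphi_{r,a}$.

Consider a variable $p$. For uniform $v\in\mathbb F^k$, each point $p+\lambda_jv$ is uniform in $\mathbb F^k$. By the union bound, some $v$ makes all $d$ of these points unambiguous under $r$. For this $v$, there is $z\in\mathbb F^d$ such that $S$ satisfies no $X_v(j,b)$ with $b\ne z_j$. By Lemma 3.2(ii), $S$ can satisfy $T_{r,a}(p,e)$ only if $e=\sum_jc_jz_j$. In particular, it satisfies at most one of $T_{r,a}(p,0)$ and $T_{r,a}(p,1)$.

Set $p$ to true exactly when $S$ satisfies $T_{r,a}(p,1)$. Every clause of $\varphi$ has a literal whose replacement is satisfied by $S$, and that literal is true under this assignment. Hence $\varphi$ is satisfiable. ■

**Theorem 3.1** *There is a constant $\varepsilon>0$ such that Label Cut is **NP**-hard to approximate within $n^{\varepsilon/\log\log n}$, even on simple series-parallel graphs, directed or undirected, with unit label weights. In particular, for every constant $c<1$, Label Cut has no polynomial-time $g_c(n)$-approximation unless $\mathbf P=\mathbf{NP}$.*

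*Proof:* Let $\varphi$ be a 3CNF formula with $\nu$ literal occurrences. We may assume that $\nu$ is large. Choose the least $k$ with $k2^k\ge\log\nu$. Then $2\le k\le\lceil\log\log\nu\rceil$, and minimality gives $k2^k\le4(k-1)2^{k-1}<4\log\nu$. Thus $\nu\le N^k\le\nu^4$, and $q^{O(k)}$ is polynomial in $\nu$.

Build $\Phi$ by Lemma 3.6. Replace the constant false, wherever it occurs, by a new label of weight 1. Both bounds of the lemma still hold, since any set containing this label weighs at least $1\ge1/(kN)$. Multiply all weights by a common power of two to make them integers bounded by $q^{O(k)}$, and apply Lemma 3.1.

This takes polynomial time and gives a Label Cut instance of length $n$, where $\nu\le n\le\nu^C$ for an absolute constant $C$. The ratio between the two bounds on its optimum is
$$\frac{N}{12k^2}\ \ge\ \frac{\nu^{1/k}}{12k^2}\ >\ \nu^{1/(2\log\log\nu)}\ \ge\ n^{\varepsilon/\log\log n},\qquad\text{where }\varepsilon=\frac1{2C}.$$
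An approximation within the last factor would therefore decide whether $\varphi$ is satisfiable.

Finally, put $y=\log\log n$. Then $\log g_c(n)=(\log n)/2^{y^{1-c}}$. For fixed $c<1$ we have $2^{y^{1-c}}/y\to\infty$, so $g_c(n)\le n^{\varepsilon/y}$ for all large $n$. ■

## 4 Approximation Hardness for Label Path

Only Lemma 3.1 was specific to cuts, so the same formula also yields Theorem 4.1 of [20].

**Theorem 4.1** *There is a constant $\varepsilon>0$ such that Label Path is **NP**-hard to approximate within $n^{\varepsilon/\log\log n}$, and hence within $g_c(n)$ for every constant $c<1$, even on simple series-parallel graphs with unit label weights.*

*Proof:* In Lemma 3.1, represent AND by series composition and OR by parallel composition. By induction, a label set contains all labels of some $s$-$t$ path exactly when it satisfies the formula. The proof of Theorem 3.1 now applies unchanged. ■

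## 5 Conclusions

The approximation hardness of Label Cut and Label Path follows from the **NP**-hardness of 3SAT through two operations on monotone formulas and one interpolation step. Our formulas have unbounded depth. This costs nothing for series-parallel graphs, but it means that we do not reprove the hardness of Label Cover or any PCP theorem.

The $\log\log n$ in the exponent arises because the construction has $\Theta(\log\log n)$ stages, each of which multiplies the size by a power of $q$. The question in [20] of hardness within $n^{\varepsilon}$ is not settled by this argument.
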